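# Necessary and sufficient SOS conditions for strict dissipativity of polynomial systems on compact sets from noisy input-state data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give sum of squares (SOS) conditions that are necessary and sufficient for strict dissipativity of the discrete-time polynomial systems consistent with noisy data. The operating set and the set of consistent coefficients are compact, the equilibrium satisfies the constraints strictly, and storage functions are quadratically bounded. For noise bounds given by linear matrix inequalities (LMIs), one hierarchy of semidefinite programs characterizes the existence of a common storage function. The unknown coefficients are not among its indeterminates. If a storage function with margin $\varepsilon$ satisfies a Lipschitz condition in polar coordinates and the constraints satisfy a linear error bound, then degree $O(1/\varepsilon)$ suffices. This order is optimal for the hierarchy. Subdividing the coefficient set removes the need for a common storage function and for convex noise bounds. The resulting $\ell_2$-gain bounds converge to the worst gain among the consistent systems.

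## I. Introduction

Models of nonlinear plants are expensive to obtain, whereas many feedback theorems only need the plant to be dissipative [2]. This motivates tests that establish dissipativity from measurements. With noisy data, such a test has to cover every system that could have produced them. When it fails, one would like to know whether the data or the test is responsible, and this calls for a condition that is also necessary.

For linear systems, [3] gives sufficient LMI conditions. Exact conditions for a common quadratic storage function are known for cumulative noise bounds [4] and Frobenius norm bounds [5]. For noise bounded separately in each sample, [5] notes that no tractable exact condition is available even in the linear case. For discrete-time polynomial systems, Martin and Allgöwer proved a sufficient SOS condition for separately bounded noise [1, Thm. 8] and a sufficient LMI for cumulatively bounded noise [1, Thm. 15]. Later work treats further input-output properties [6], polynomial approximations of nonlinear systems [7], and kernel estimates [8]; see also the survey [9]. These nonlinear conditions are sufficient or approximate, and we know of no converse for the problem of [1].

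A converse faces three obstacles. The dissipation inequality is an equality at the equilibrium, so certificates for strictly positive polynomials do not apply. A common storage function may have to be nonsmooth there. Finally, the unknown coefficients enter nonlinearly, which is why [1, Thm. 8] carries all of them as indeterminates.

We overcome these obstacles for compact operating and coefficient sets and quadratically bounded storage functions (Assumption 3 and Definition 4). For $n$ states and $m$ inputs, the results are as follows.

- For LMI noise bounds, an SOS condition in $2n+m+4$ indeterminates is necessary and sufficient for strict dissipativity with a common storage function (Theorem 9).
- Under a Lipschitz condition on the storage function and a linear error bound for the constraints, margin $\varepsilon$ needs only degree $O(1/\varepsilon)$. The number of samples does not enter this bound (Theorem 10).
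- Applied to small cells of the coefficient set, the condition is necessary and sufficient for every consistent system to be strictly dissipative with its own storage function. This holds for any compact noise set (Theorem 11).
- In an example with $n\ge3$, every common polynomial storage function overestimates a gain by a factor of at least $\sqrt{n-1}$. Our bound at degree $d$ has error $\Theta(1/d)$ (Proposition 13).

Several tools come from earlier work. Dai and Sznaier [10] and Miller and Sznaier [11] eliminate unknown coefficients by duality in continuous time, where they enter affinely, and [11] proves this lossless for strict inequalities. Carrying the successor state as a variable is a familiar device; compare [12] for data-driven safe control in discrete time. Homogeneous nonquadratic certificates are standard for switched systems [13]. Our separation argument is of the type used for occupation measures [14]. Inverting a polynomial kernel is the method of Fang and Fawzi [15], and combining polynomial approximation with a degree bound follows [16].

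Optimal degree bounds for certifying a *fixed* positive polynomial were recently found in [17]. Here the degree of the storage function itself grows like $1/\varepsilon$. We therefore prove a bound in which the degree and the inverse margin add (Lemma 8).

## II. Preliminaries

### A. SOS optimization

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, $\langle W,L\rangle=\operatorname{tr}(WL)$, and $\mathbb S^j$ for the unit sphere in $\mathbb R^{j+1}$. A polynomial or polynomial matrix is SOS if it equals $Q^TQ$ for a polynomial matrix $Q$. For bounded degree, this is an LMI constraint. A *spectrahedron* is a set
$$\mathcal A=\{a\in\mathbb R^{n_a}:L_i(a)\succeq0,\ i=1,\dots,J\}\tag{1}$$
with symmetric matrices $L_i(a)$ affine in $a$.

We use the standard *averaging principle*: if a bounded Borel map takes values in a convex subset of a finite-dimensional space, closed or not, then its mean under a probability measure lies in that subset. We also need two known tools, which we prove in the form required.

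**Proposition 1 (Farkas lemma).** Let (1) be nonempty and compact. Every affine function $\phi$ that is positive on $\mathcal A$ can be written as $t+\sum_i\langle Y_i,L_i(a)\rangle$ with $t\ge0$ and $Y_i\succeq0$.

*Proof.* Otherwise, separate $\phi$ from the convex cone of these functions. This gives $(\tau,h)\ne0$ such that the functional $\phi_0+\phi_1^Ta\mapsto\tau\phi_0+\phi_1^Th$ is nonnegative on the cone and nonpositive at $\phi$. Hence $\tau\ge0$ and $\tau L_i(0)+L_i(h)-L_i(0)\succeq0$ for all $i$. If $\tau>0$, then $h/\tau\in\mathcal A$ and $\phi(h/\tau)\le0$. If $\tau=0$, then $\mathcal A$ contains a ray. Both are impossible. ∎

Let $\mathbb M$ be a finite product of unit spheres with uniform probability measure $\mu$. Let $\vartheta(\zeta,\zeta')$ be the sum of the angles between corresponding components of $\zeta,\zeta'\in\mathbb M$. We write $\|F\|$ for the supremum norm, $\operatorname{Lip}F$ for the Lipschitz constant with respect to $\vartheta$, and $\Pi_k$ for the polynomial functions on $\mathbb M$ of degree at most $k$.

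**Proposition 2 (Jackson kernel).** There is a $b\ge1$, depending only on $\mathbb M$, with the following property. For every integer $N\ge1$ there is a kernel $K(\zeta,\zeta')$, the square of a polynomial of degree at most $bN$ in the inner products of corresponding components, such that on $\mathbb M$
$$\int K(\zeta,\zeta')\,d\mu(\zeta')=1,\qquad\int K(\zeta,\zeta')\vartheta(\zeta,\zeta')\,d\mu(\zeta')\le\frac bN.\tag{2}$$
The operator $\mathcal KF=\int K(\cdot,\zeta')F(\zeta')\,d\mu(\zeta')$ satisfies:

(a) $\|\mathcal KF-F\|\le(b/N)\operatorname{Lip}F$ and $\operatorname{Lip}\mathcal KF\le\operatorname{Lip}F$.

(b) If $k\ge1$ and $N\ge2bk$, then $\mathcal K$ is a bijection of $\Pi_k$, and $\|\mathcal K^{-1}F-F\|\le(2b/N)\operatorname{Lip}F$ for $F\in\Pi_k$.

*Proof.* On $\mathbb S^0$ take $(1+\zeta\zeta')^2/2$. On $\mathbb S^j$ with $j\ge1$, normalize
$$H(\theta)=\big(\sin(N\theta/2)/\sin(\theta/2)\big)^{4j},$$
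where $\theta$ is the angle between the arguments. This is the square of a polynomial of degree $j(N-1)$ in $\cos\theta$. We have $H\ge(2N/\pi)^{4j}$ on $[0,\pi/(2N)]$ and $H\le\min\{N,\pi/\theta\}^{4j}$ on $(0,\pi]$. Thus $\int_0^\pi H\sin^{j-1}\theta\,d\theta$ is at least a positive multiple of $N^{3j}$, while $\int_0^\pi\theta H\sin^{j-1}\theta\,d\theta$ is at most a multiple of $N^{3j-1}$. The product of the kernels of the factors therefore satisfies (2).

The first claim in (a) follows from (2). For the second, let $R$ consist of the plane rotations (signs on $\mathbb S^0$) taking the components of $\zeta_1$ to those of $\zeta_2$. It preserves $K$ and $\mu$ and moves no point by more than $\vartheta(\zeta_1,\zeta_2)$. Now use
$$\mathcal KF(\zeta_2)-\mathcal KF(\zeta_1)=\int K(\zeta_1,\zeta')\big(F(R\zeta')-F(\zeta')\big)\,d\mu(\zeta').$$

By the Funk–Hecke formula [18], products of spherical harmonics are eigenfunctions of $\mathcal K$, so $\mathcal K\Pi_k\subseteq\Pi_k$. Bernstein's inequality on great circles gives $\operatorname{Lip}F\le k\|F\|$ for $F\in\Pi_k$; for factors $\mathbb S^0$ this bound is immediate. By (a), $\|I-\mathcal K\|\le1/2$ on $\Pi_k$. Hence $\|\mathcal K^{-1}\|\le2$, and (b) follows from $\mathcal K^{-1}F-F=\mathcal K^{-1}(F-\mathcal KF)$. ∎

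### B. Problem setup

Let $w=(x,u)\in\mathbb R^n\times\mathbb R^m$. The plant is one of the systems
$$x(t+1)=f_a(w(t)),\qquad f_a(w)=Z(w)a,\tag{3}$$
where the polynomial matrix $Z$ is known and $a\in\mathbb R^{n_a}$ is unknown. In [1], $Z=I_n\otimes z^T$ for a vector $z$ of $\ell$ monomials, so $n_a=n\ell$. We are given a polynomial supply rate $s$ and a nonempty operating set $\mathbb P=\{w:p_j(w)\le0,\ j=1,\dots,c\}$ with polynomials $p_j$.

The data satisfy $\tilde x_i^+=f_a(\tilde w_i)+\tilde d_i$, $i=1,\dots,D$, for the true $a$, where $(\tilde d_1,\dots,\tilde d_D)$ lies in a known compact set $\mathcal D$. The consistent coefficients form the set
$$\Sigma=\big\{a:(\tilde x_i^+-Z(\tilde w_i)a)_{i=1,\dots,D}\in\mathcal D\big\}.$$

If $\mathcal D$ is described by LMIs, then $\Sigma$ is a spectrahedron. For instance, the separate bound $\tilde d_i^T\Delta_1\tilde d_i+2\Delta_2^T\tilde d_i+\Delta_3\le0$ with $\Delta_1\succ0$ is equivalent to
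$$\begin{bmatrix}-2\Delta_2^T\tilde d_i-\Delta_3&\tilde d_i^T\\ \tilde d_i&\Delta_1^{-1}\end{bmatrix}\succeq0,$$
which gives one block $L_i$ per sample. Polytopic bounds, the non-strict form of the cumulative bound of [1], and intersections of such bounds are LMIs as well.

**Assumption 3.** The sets $\mathbb P$ and $\Sigma$ are compact, and
$$|w|^2+|f_a(w)|^2<1\quad\text{for all }w\in\mathbb P\tag{4}$$
holds for every $a\in\Sigma$. Moreover, $Z(0)=0$, $s(0)=0$, $\nabla s(0)=0$, and $\max_jp_j(0)\ne0$.

The set $\Sigma$ is compact exactly when the stacked matrices $Z(\tilde w_i)$ have full column rank. Then (4) is achieved by rescaling the coordinates. The last condition says that the equilibrium either satisfies all constraints strictly or lies outside $\mathbb P$. Assumption 3 is in force throughout.

**Definition 4 (Dissipativity).** A nonempty compact spectrahedron $\mathcal A$ is *admissible* if its elements satisfy (4). It is *dissipative with margin* $\varepsilon\ge0$ if there are a constant $\bar\lambda$ and a Borel function $\lambda$ on the closed unit ball such that $0\le\lambda(x)\le\bar\lambda|x|^2$ and
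$$\lambda(f_a(w))-\lambda(x)\le s(w)-\varepsilon|w|^2\quad\text{for all }w\in\mathbb P,\ a\in\mathcal A.\tag{5}$$
It is *strictly dissipative* if this holds with some $\varepsilon>0$.

Allowing Borel functions strengthens our converse; the storage functions we compute are continuous. It also gives (5) a description by trajectories. A storage function exists if and only if, for some $\bar\lambda$,
$$\sum_t\big(\varepsilon|w(t)|^2-s(w(t))\big)\le\bar\lambda|x(0)|^2$$
along all finite trajectories in $\mathbb P$ with coefficients $a(t)\in\mathcal A$. One direction follows by summing (5). For the other, take the available storage [2], that is, the supremum of these sums, including the empty one, over trajectories starting at $x$. It is a countable supremum of upper semicontinuous functions and hence Borel.

**Remark 5.** The conditions at the origin can always be met by adding a state. Append $x_0$ with $x_0(t+1)=x_0(t)$ and the constraints $\pm(x_0-1)\le0$. Replace $f_a$ by $x_0f_a$ and $s$ by $x_0^2s$, and rescale. Storage functions correspond through $\lambda\mapsto x_0^2\lambda$ and restriction to $x_0=1$. Our results then apply to arbitrary $Z$, $s$ and compact $\mathbb P$, with bounded storage functions and a constant margin in place of $\varepsilon|w|^2$.

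## III. Data-driven dissipativity verification with a common storage function

In this section, $\mathcal A$ is an admissible set of the form (1). For LMI noise bounds, one takes $\mathcal A=\Sigma$.

To remove the zero of (5) at the equilibrium, we write a transition from $(x,u)$ to $y$ as $x=r\alpha\xi$, $u=rv$, $y=r\beta\xi^+$. The new variables are
$$\zeta=\big((r,\bar r),(\alpha,v,\beta),\xi,\xi^+\big)\in\mathbb M:=\mathbb S^1\times\mathbb S^{m+1}\times\mathbb S^{n-1}\times\mathbb S^{n-1}.$$
Put $\omega=(\alpha\xi,v)$, so that $w=r\omega$. By Assumption 3,
$$\hat s(\zeta)=\frac{s(r\omega)}{r^2},\qquad e(\zeta,a)=\beta\xi^+-\frac{Z(r\omega)}r\,a,\qquad q_j(\zeta)=p_j(r\omega)$$
are polynomials, and $e$ is affine in $a$. For a function $V(\rho,\xi)$ on the cylinder $\mathbb Y=[-1,1]\times\mathbb S^{n-1}$, define
$$g_V(\zeta)=\hat s(\zeta)+\alpha^2V(r\alpha,\xi)-\beta^2V(r\beta,\xi^+).$$
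Since $\alpha^2+\beta^2\le1$,
$$\|g_V-g_{V'}\|\le\sup_{\mathbb Y}|V-V'|.\tag{6}$$

**Definition 6 (SOS condition).** The set $\mathcal A$ is *$(d,\varepsilon)$-certified* if there are SOS polynomials $V_0,V_1$ in $(\rho,\xi)$, SOS polynomials $\sigma_0,\dots,\sigma_c$ in $\zeta$, SOS matrices $W_1,\dots,W_J$ in $\zeta$, and a vector $\eta\in\mathbb R[\zeta]^n$, all of degree at most $d$, such that $V=V_0+(1-\rho^2)V_1$ satisfies
$$g_V-\varepsilon+\eta^Te(\cdot,a)+\sum_{j=1}^c\sigma_jq_j=\sigma_0+\sum_{i=1}^J\langle W_i,L_i(a)\rangle\tag{7}$$
on $\mathbb M$ for all $a\in\mathbb R^{n_a}$.

Both sides of (7) are affine in $a$. Comparing coefficients leaves $n_a+1$ identities in $\zeta$ alone, which are linear in the decision variables. After reduction modulo the four sphere equations, Definition 6 is a semidefinite program.

For the converse, we measure the violation of the dynamics and the constraints by
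$$\psi(\zeta,a)=|e(\zeta,a)|+\sum_j(q_j(\zeta))_+ .$$
The possible transitions form the compact set
$$T(\mathcal A)=\{\zeta\in\mathbb M:\psi(\zeta,a)=0\text{ for some }a\in\mathcal A\}.$$
The first lemma replaces an arbitrary storage function by a polynomial on the cylinder.

**Lemma 7.** If $\mathcal A$ is strictly dissipative, then there is an SOS polynomial $V$ with $g_V>0$ on $T(\mathcal A)$.

*Proof.* Let $\lambda$ satisfy (5) with $\varepsilon>0$, and write $T=T(\mathcal A)$.

*Step 1: a bounded Borel solution.* Define
$$\lambda_0(x)=\liminf_{0\ne t\to0,\ x'\to x}\lambda(tx')/t^2.$$
This function is lower semicontinuous, $0\le\lambda_0(x)\le\bar\lambda|x|^2$, and $\lambda_0(\alpha x)=\alpha^2\lambda_0(x)$ for all real $\alpha$. Set $U(\rho,\xi)=\lambda(\rho\xi)/\rho^2$ for $\rho\ne0$ and $U(0,\xi)=\lambda_0(\xi)$. Then $U$ is nonnegative, bounded and Borel.

We claim that $g_U\ge\varepsilon|\omega|^2$ on $T$. Let $\psi(\zeta,a)=0$ with $a\in\mathcal A$. If $r\ne0$, the claim is (5) at $w=r\omega$, divided by $r^2$.

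If $r=0$, then $0\in\mathbb P$, so $0$ is an interior point by Assumption 3. Choose $(t_k,x_k)\to(0,\alpha\xi)$ with $\lambda(t_kx_k)/t_k^2\to\lambda_0(\alpha\xi)$. Eventually $w_k=t_k(x_k,v)\in\mathbb P$. Moreover, $f_a(w_k)/t_k\to\beta\xi^+$ because $e(\zeta,a)=0$. Dividing (5) at $w_k$ by $t_k^2$ and taking the lower limit gives
$$\lambda_0(\beta\xi^+)\le\lambda_0(\alpha\xi)+\hat s(\zeta)-\varepsilon|\omega|^2,$$
which proves the claim.

On $T$ we have $\omega\ne0$, since $\omega=0$ and $e=0$ would force $(\alpha,v,\beta)=0$. By compactness, $g_U\ge\varepsilon_1$ on $T$ for some $\varepsilon_1>0$.

*Step 2: a continuous solution.* Suppose that no continuous $V>0$ has $g_V>0$ on $T$. Then the affine subspace $\{(g_V|_T,V):V\in C(\mathbb Y)\}$ of $C(T)\times C(\mathbb Y)$ misses the open cone of pairs of positive functions. The Hahn–Banach and Riesz theorems give finite nonnegative measures $\mu_1$ on $T$ and $\mu_2$ on $\mathbb Y$, not both zero, with $\int g_V\,d\mu_1+\int V\,d\mu_2\le0$ for all $V\in C(\mathbb Y)$.

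The part linear in $V$ must vanish, so
$$\int\hat s\,d\mu_1\le0,\qquad\int(g_V-\hat s)\,d\mu_1+\int V\,d\mu_2=0.\tag{8}$$
The second relation says that a finite signed measure on $\mathbb Y$ is zero. It therefore holds for $V=U$ as well, and
$$0\ge\int\hat s\,d\mu_1=\int g_U\,d\mu_1+\int U\,d\mu_2\ge\varepsilon_1\mu_1(T).$$
Thus $\mu_1=0$. Taking $V=1$ in (8) gives $\mu_2=0$, a contradiction.

*Step 3: a polynomial solution.* Take a continuous $V>0$ with $g_V>0$ on $T$. Approximate $\sqrt V$ uniformly by a polynomial and square it. By (6), a sufficiently close approximation preserves positivity on $T$. ∎

The second lemma constructs the multipliers. Its degree bound does not involve the number or size of the LMIs, and $\mathcal A$ may have empty interior.

**Lemma 8.** Let $g$, $e(\cdot,a)$ and $q_j$ have degree at most $k$ in $\zeta$, where $k\ge1$. Suppose that $\kappa,\delta,\Lambda>0$ satisfy, for all $a\in\mathcal A$,
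$$g+\kappa\psi(\cdot,a)\ge\delta\ \text{ on }\mathbb M,\qquad\operatorname{Lip}g+\kappa\operatorname{Lip}e(\cdot,a)+\kappa\sum_j\operatorname{Lip}q_j\le\Lambda.\tag{9}$$
Then, for every integer $N>\max\{2bk,\,4b\Lambda/\delta\}$, identity (7) holds with $g$ in place of $g_V-\varepsilon$ and with multipliers of degree at most $4bN$.

*Proof.* For $\zeta'\in\mathbb M$, let $e_*(\zeta')$ be the point of least norm in the compact convex set $e(\zeta',\mathcal A)$. It depends continuously on $\zeta'$. Put $\eta_0=\kappa e_*/|e_*|$, with $\eta_0=0$ where $e_*=0$. Put $\tau_j=\kappa$ where $q_j>0$ and $\tau_j=0$ elsewhere. These functions are bounded and Borel. Define
$$F_{\zeta',a}(\zeta)=g(\zeta)+\eta_0(\zeta')^Te(\zeta,a)+\sum_j\tau_j(\zeta')q_j(\zeta).$$
This function belongs to $\Pi_k$ and is affine in $a$.

For $a\in\mathcal A$, the least norm property gives $\eta_0(\zeta')^Te(\zeta',a)\ge\kappa|e_*(\zeta')|$. Using the first part of (9) at a coefficient vector that attains $e_*(\zeta')$, and the second part at $a$, we obtain
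$$F_{\zeta',a}(\zeta')\ge\delta,\qquad\operatorname{Lip}F_{\zeta',a}\le\Lambda\qquad(a\in\mathcal A).\tag{10}$$

Take $K$ from Proposition 2 and set
$$\bar\vartheta=\iint K(\zeta,\zeta')K(\zeta,\zeta'')\vartheta(\zeta',\zeta'')\,d\mu(\zeta')\,d\mu(\zeta'').$$
By orthogonal invariance, $\bar\vartheta$ does not depend on $\zeta\in\mathbb M$. By the triangle inequality and (2), $\bar\vartheta\le2b/N$. Consider the affine function of $a$
$$\phi_{\zeta',\zeta''}(a)=(\mathcal K^{-1}F_{\zeta',a})(\zeta'')+\Lambda\big(\vartheta(\zeta',\zeta'')-\bar\vartheta\big).$$
For $a\in\mathcal A$, Proposition 2(b) and (10) give
$$\phi_{\zeta',\zeta''}(a)\ge F_{\zeta',a}(\zeta'')+\Lambda\vartheta(\zeta',\zeta'')-\frac{4b\Lambda}N\ge\delta-\frac{4b\Lambda}N>0.$$

The product $K(\cdot,\zeta')K(\cdot,\zeta'')$ is a square of degree at most $4bN$. By Proposition 1, the polynomial
$$(\zeta,a)\mapsto K(\zeta,\zeta')K(\zeta,\zeta'')\phi_{\zeta',\zeta''}(a)$$
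therefore has the form of the right-hand side of (7), with degrees at most $4bN$. By the averaging principle, so does its mean over $(\zeta',\zeta'')$.

For $\zeta\in\mathbb M$, the term containing $\Lambda$ contributes zero to this mean, and integration over $\zeta''$ cancels $\mathcal K^{-1}$. For every $a\in\mathbb R^{n_a}$, the mean thus equals
$$\int K(\zeta,\zeta')F_{\zeta',a}(\zeta)\,d\mu(\zeta')=g+(\mathcal K\eta_0)^Te(\cdot,a)+\sum_j(\mathcal K\tau_j)q_j.$$
Take $\eta=\mathcal K\eta_0$ and $\sigma_j=\mathcal K\tau_j$. Each $\sigma_j$ is SOS, again by the averaging principle. ∎

**Theorem 9.** Under Assumption 3, an admissible set $\mathcal A$ is strictly dissipative if and only if it is $(d,\varepsilon)$-certified for some $d$ and some $\varepsilon>0$. Moreover, any certificate with $\varepsilon\ge0$ proves (5) with margin $\varepsilon$ and the continuous storage function
$$\lambda(x)=|x|^2V(|x|,x/|x|),\qquad\lambda(0)=0.\tag{11}$$

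*Proof.* Suppose that (7) holds. Since $V\ge0$ on $\mathbb Y$, the function (11) is continuous, nonnegative and quadratically bounded. Inequality (5) is trivial at $w=0$.

For $0\ne w\in\mathbb P$ and $a\in\mathcal A$, put $y=f_a(w)$ and $r=|(w,y)|\in(0,1)$. Let $\bar r=\sqrt{1-r^2}$ and $(\alpha,v,\beta)=(|x|,u,|y|)/r$. Choose unit vectors with $x=|x|\xi$ and $y=|y|\xi^+$. At this point of $\mathbb M$, we have $e=0$, $q_j\le0$ and $L_i(a)\succeq0$. Hence (7) gives $g_V\ge\varepsilon$. Multiplying by $r^2$ yields
$$s(w)+\lambda(x)-\lambda(y)\ge\varepsilon r^2\ge\varepsilon|w|^2.$$

Conversely, take $V$ from Lemma 7 and choose $\varepsilon>0$ with $g_V>2\varepsilon$ on $T(\mathcal A)$. The continuous function $\psi$ is positive on the compact set $\{g_V\le2\varepsilon\}\times\mathcal A$. Hence $g_V+\kappa\psi\ge2\varepsilon$ on $\mathbb M\times\mathcal A$ for large $\kappa$. Lemma 8 with $g=g_V-\varepsilon$ and $\delta=\varepsilon$ gives (7). ∎

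The next theorem bounds the degree under additional regularity.

**Theorem 10.** Under Assumption 3, let the admissible set $\mathcal A$ be dissipative with margin $\varepsilon\in(0,1]$ and storage function $\lambda$. Let $k_0$ be the largest degree of $Z$, $s$ and the $p_j$. Suppose that $B\ge1$ satisfies:

- **(B1)** The derivatives of orders one to three of $s$, $p_j$ and $f_a$, $a\in\mathcal A$, have operator norm at most $B$ on the unit ball.
- **(B2)** $|\max_jp_j(0)|\ge1/B$, and $\operatorname{dist}(w,\mathbb P)\le B\sum_j(p_j(w))_+$ for $|w|\le1$.
- **(B3)** The function $\lambda(\rho\xi)/\rho^2$ extends to a $B$-Lipschitz function $U:\mathbb Y\to[0,B]$.

Then $\mathcal A$ is $\big(d,\varepsilon/(6B^2)\big)$-certified with
$$d\le C\,(k_0+1/\varepsilon),$$
where $C$ depends only on $n$, $m$, $c$ and $B$.

*Proof.* Below, $C$ denotes varying constants with this dependence. Put $\varepsilon'=\varepsilon/(2B^2)$.

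*Step 1: an exact penalty.* We show that
$$g_U+C\psi\ge\varepsilon'\quad\text{on }\mathbb M\times\mathcal A.\tag{12}$$
For $\chi=(w,y)$ in the unit ball, let
$$G(\chi)=s(w)+\lambda(x)-\lambda(y)-\varepsilon'|\chi|^2.$$
Since $|f_a(w)|\le B|w|$, inequality (5) gives $G(w,f_a(w))\ge0$ on $\mathbb P\times\mathcal A$.

If $x=\rho\xi$ and $x'=\rho'\xi'$ with $0\le\rho'\le\rho\le1$, then both $\rho-\rho'$ and $\rho'|\xi-\xi'|$ are at most $|x-x'|$. Thus (B3) gives $|\lambda(x)-\lambda(x')|\le4B\rho|x-x'|$. Together with $|\nabla s(w)|\le B|w|$, this yields
$$|G(\chi)-G(\chi')|\le C\max\{|\chi|,|\chi'|\}\,|\chi-\chi'|.\tag{13}$$

By continuity, it suffices to prove (12) for $r\ne0$. Take $\chi=(w,y)=r(\omega,\beta\xi^+)$. Then $|\chi|=|r|$ and $G(\chi)=r^2(g_U-\varepsilon')$. There are three cases.

1. If $w\in\mathbb P$, take $\chi'=(w,f_a(w))$. Then $|\chi'|\le2B|r|$ and $|\chi-\chi'|=|r||e|$. So (13) gives $g_U-\varepsilon'\ge-C|e|$.
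2. If $w\notin\mathbb P$ and $|r|\le1/(2B^2)$, then $\max_jp_j(w)$ is positive and within $1/(2B)$ of $\max_jp_j(0)$. By (B2), it is at least $1/(2B)$. Since $|g_U-\varepsilon'|\le C$, (12) follows.
3. If $w\notin\mathbb P$ and $|r|>1/(2B^2)$, take a point $w'\in\mathbb P$ nearest to $w$ and put $\chi'=(w',f_a(w'))$. Then $|\chi-\chi'|\le|e|+(1+B)|w-w'|\le C\psi$. Apply (13) and divide by $r^2$.

*Step 2: approximation of the storage function.* Regard $U$ as a function of $((\rho,\bar\rho),\xi)\in\mathbb S^1\times\mathbb S^{n-1}$. Apply Proposition 2 on this product with an order $N_1\le C/\varepsilon$ large enough that $\|\mathcal KU-U\|\le\varepsilon'/3$.

The polynomial $\mathcal KU$ is SOS by the averaging principle, and it is even in $\bar\rho$. Average its SOS decomposition over $\bar\rho\mapsto-\bar\rho$ and substitute $\bar\rho^2=1-\rho^2$. This writes it as $V=V_0+(1-\rho^2)V_1$, where $V_0,V_1$ are SOS of degree at most $CN_1$. By (6) and (12), the polynomial $g=g_V-\varepsilon'/3$ satisfies $g+C\psi\ge\varepsilon'/3$.

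*Step 3: the multipliers.* We have $\|\mathcal KU\|\le B$ and $\operatorname{Lip}\mathcal KU\le B$. On $\mathbb M$,
$$V(r\alpha,\xi)=(\mathcal KU)\big((r\alpha,|(\bar r,rv,r\beta)|),\xi\big),$$
and the argument on the right is a Lipschitz function of $\zeta$. The term $V(r\beta,\xi^+)$ is treated in the same way. Furthermore,
$$\hat s=\int_0^1(1-t)\,\omega^T\nabla^2s(tr\omega)\,\omega\,dt,\qquad\frac{f_a(r\omega)}r=\int_0^1f_a'(tr\omega)\,\omega\,dt.$$
By (B1), the Lipschitz constants of $g$, $e(\cdot,a)$ and $q_j$ are therefore at most $C$. Their degrees are at most $C(k_0+N_1)$. Lemma 8 with $\delta=\varepsilon'/3$ completes the proof. ∎

Condition (B1) always holds for some $B$. Condition (B2) holds for convex $p_j$ with $p_j(0)<0$, as one sees by moving $w$ towards the origin. This covers balls and boxes. Condition (B3) holds for $C^3$ storage functions and for maxima of finitely many of them. When further samples shrink $\mathcal A$, the same $B$, and hence the same degree bound, remains valid.

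## IV. Data-driven dissipativity verification with system-dependent storage functions

A common storage function also covers coefficients that vary in time, although the coefficients of the plant are constant. To reduce this conservatism, [1, Rem. 10] suggests storage functions that are polynomial in $a$. We instead apply Definition 6 to pieces of $\Sigma$, which keeps $a$ out of the indeterminates. In this section, $\Sigma$ need not be convex.

**Theorem 11.** Under Assumption 3, the following are equivalent.

(i) For every $a\in\Sigma$, the set $\{a\}$ is strictly dissipative.

(ii) There are $h>0$, $d$ and $\varepsilon>0$ such that every compact spectrahedron of diameter at most $h$ that meets $\Sigma$ is admissible and $(d,\varepsilon)$-certified.

(iii) Finitely many admissible sets, each certified with a positive margin, cover $\Sigma$.

*Proof.* A grid of cubes shows that (ii) implies (iii). By Theorem 9, (iii) implies (i).

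Assume (i) and fix $a\in\Sigma$. Lemma 7 gives an SOS polynomial $V$ with $g_V>0$ on $T(\{a\})$. Thus $\psi(\cdot,a)$ is positive on the compact set $\{g_V\le0\}$. This property and (4) persist on a small closed cube $Q_a$ centered at $a$. Hence $Q_a$ is admissible and $g_V>0$ on $T(Q_a)$.

The last paragraph of the proof of Theorem 9 now shows that $Q_a$ is $(d_a,\varepsilon_a)$-certified with $\varepsilon_a>0$. Hypothesis (9) passes to subsets, so the same pair works for every admissible subset of $Q_a$.

The interiors of finitely many $Q_a$ cover $\Sigma$. By compactness, there is an $h>0$ such that every set of diameter at most $h$ meeting $\Sigma$ lies in one of them. Take the largest of their degrees and the smallest of their margins. A margin can always be lowered by adding a constant to $\sigma_0$, so (ii) follows. ∎

For gain estimates, no strictness assumption is needed. Consider the supply rate $s_\gamma=\gamma^2|u|^2-|x|^2$ used in [1]. Let $\gamma^*(\mathcal A)$ be the infimum of the $\gamma\ge0$ for which $\mathcal A$ is dissipative with margin zero. Let $\gamma_d(\mathcal A)$ be the infimum of those for which it is $(d,0)$-certified. Computing $\gamma_d(\mathcal A)$ is a semidefinite program, since (7) is affine in $\gamma^2$.

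An *$h$-cover* is a finite cover of $\Sigma$ by compact spectrahedra of diameter at most $h$, each meeting $\Sigma$.

**Corollary 12.** Under Assumption 3, the following hold for $s_\gamma$.

(a) For admissible $\mathcal A$, the bounds $\gamma_d(\mathcal A)$ decrease to $\gamma^*(\mathcal A)$.

(b) If (B2) holds and $\gamma^*(\mathcal A)$ is attained by a storage function satisfying (B3), then $\gamma_d(\mathcal A)^2-\gamma^*(\mathcal A)^2=O(1/d)$.

(c) For any choice of $h$-covers $\mathcal C_h$,
$$\lim_{h\to0,\ d\to\infty}\ \max_{\mathcal A\in\mathcal C_h}\gamma_d(\mathcal A)=\sup_{a\in\Sigma}\gamma^*(\{a\}).$$

*Proof.* By Theorem 9, the computed bounds are never below the claimed limits. They are nonincreasing in $d$ by definition. For $\delta>0$ and $\hat\gamma^2=(1+\delta)\gamma^2+\delta$, we have
$$(1+\delta)s_\gamma=s_{\hat\gamma}-\delta|w|^2.$$
So if $\lambda$ is a storage function for $s_\gamma$, then $(1+\delta)\lambda$ has margin $\delta$ for $s_{\hat\gamma}$. Strict dissipativity therefore holds at every value above the respective limit. Theorems 9 and 11 give (a) and (c). Theorem 10, with $\delta$ a sufficiently large multiple of $1/d$, gives (b). ∎

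Every $a\in\Sigma$ could have generated the data. Hence no method using the same information can guarantee a bound on this gain below the limit in (c).

## V. Comparison with the existing conditions

Consider LMI noise bounds under Assumption 3. An SOS storage function with $\lambda(0)=0$ is quadratically bounded on the unit ball. Any bound on the gain from $u$ to $x$ obtained with such a function from [1, Thm. 8, Cor. 9 or Thm. 15] is therefore at least $\gamma^*(\Sigma)=\lim_d\gamma_d(\Sigma)$.

The condition of [1, Thm. 8] has $n+m+n\ell$ indeterminates, whereas (7) has $2n+m+4$. With two states, one input and all monomials of degrees one to three, these numbers are 41 and 9. For ellipsoidal noise bounds, each sample contributes one Gram matrix of order at most
$$(n+1)\binom{2n+m+4+\lfloor d/2\rfloor}{2n+m+4}.$$
Under the hypotheses of Theorem 10, with $n$, $m$, $c$ and $B$ fixed, the size of the program is thus linear in $D$ and polynomial in $\ell$, $k_0$ and $1/\varepsilon$.

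The approach also has costs. The size of the program grows rapidly with $n+m$, and the number of cells in Theorem 11 can be exponential in $n_a$. The change of variables raises degrees, so [1, Cor. 9 and Thm. 15] may be cheaper when a quadratic storage function suffices. Unlike ours, the sufficient conditions of [1] do not require compactness. We make no claim about running times in practice.

## VI. Example

One example shows that common polynomial storage functions can be arbitrarily conservative and that the order in Theorem 10 is optimal.

Let $n\ge3$, $m=1$ and $x=(\bar x,x_n)$ with $\bar x\in\mathbb R^{n-1}$. Take $z(w)=w$, the operating set $\mathbb P=\{|w|^2-1/(n+1)\le0\}$, and the noise bound $|\tilde d_i|_\infty\le1$. Each of the following points is sampled twice, once with each sign of the successor.

| Sample point $(\bar x,x_n,u)$ | Measured successors |
|---|---|
| $(\sigma,0,0)$, $\sigma\in\{\pm1\}^{n-1}$ | $\pm(1,\dots,1,0)$ |
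| $(0,1,0)$ | $\pm(1,\dots,1,1)$ |
| $(0,0,1)$ | $\pm(0,\dots,0,1)$ |

A pair of entries $\pm1$ forces the corresponding entry of $f_a$ to vanish. A pair of zeros restricts it to $[-1,1]$. The consistent systems are therefore exactly
$$\bar x^+=a'u,\qquad x_n^+=(a'')^T\bar x,\qquad|a'|_\infty\le1,\quad|a''|_1\le1.$$
Assumption 3 holds because $|w|^2+|f_a(w)|^2\le n|w|^2$. We study the gain from $u$ to $x_n$, so $\gamma^*$ and $\gamma_d$ now refer to the supply rate $\gamma^2u^2-x_n^2$.

**Proposition 13.** In this example:

(a) $\gamma^*(\Sigma)=1$, and this value is attained.

(b) A common storage function that is $C^2$ near the origin, with any value of $\lambda(0)$, exists only if $\gamma\ge\sqrt{n-1}$.

(c) For fixed $n$, there are $c_1,c_2>0$ with $c_1/d\le\gamma_d(\Sigma)^2-1\le c_2/d$ for all large $d$.

*Proof.* Let $\lambda$ satisfy (5) with margin zero and $\lambda(0)=0$, and consider states near the origin. Taking $u=0$ and $a''=0$ gives $\lambda(x)\ge x_n^2$. Taking $u=0$ and $a''$ equal to the $j$th unit vector then gives $\lambda(\bar x,0)\ge\lambda(0,\bar x_j)\ge\bar x_j^2$. Finally, $(\bar x,0)$ is reached from zero with $u=|\bar x|_\infty$ and a suitable $a'$. Hence
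$$|\bar x|_\infty^2\le\lambda(\bar x,0)\le\gamma^2|\bar x|_\infty^2.\tag{14}$$

(a) By (14), $\gamma\ge1$. The function $\lambda(x)=|\bar x|_\infty^2+x_n^2$ works for $\gamma=1$, since $\lambda(f_a(w))\le u^2+|\bar x|_\infty^2$.

(b) Subtract $\lambda(0)$; the derivation of (14) did not use nonnegativity. By (14), the gradient of $\lambda(\cdot,0)$ vanishes at zero, and its quadratic Taylor term $\bar x^TP\bar x$ satisfies (14) as well. Unit vectors give $P_{jj}\ge1$. Averaging over sign vectors gives $\operatorname{tr}P\le\gamma^2$. Thus $\gamma^2\ge n-1$.

(c) For $\delta\in(0,1]$, take $\gamma^2=1+3\delta$ and $\lambda(x)=(1+2\delta)|\bar x|_\infty^2+(1+\delta)x_n^2$. Then
$$s(w)+\lambda(x)-\lambda(f_a(w))\ge\delta\big(u^2+x_n^2+|\bar x|_\infty^2\big)\ge\frac\delta{n-1}|w|^2.$$
Conditions (B1)–(B3) hold with a $B$ independent of $\delta$. Theorem 10 gives the upper bound.

For the lower bound, take any certificate of degree $d$ and insert (11) into (14). Divide by $|\bar x|^2$ and let $\bar x\to0$ along $(\cos\theta,\sin\theta,0,\dots,0)$. The trigonometric polynomial $H(\theta)=V(0,(\cos\theta,\sin\theta,0,\dots,0))$ has degree at most $d$ and satisfies
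$$1+|\cos2\theta|\le2H(\theta)\le\gamma^2(1+|\cos2\theta|).$$
Averaging $2H-1$ over $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$ gives a polynomial in $t=\cos2\theta$ of degree at most $d$. It approximates $|t|$ on $[-1,1]$ within $2(\gamma^2-1)$. By Bernstein's theorem [19], every such polynomial has uniform error at least $c_0/d$, for an absolute constant $c_0>0$. Hence $\gamma^2-1\ge c_0/(2d)$. ∎

By (b), no degree and no choice of multipliers closes the gap for a condition based on a polynomial $\lambda(x)$. This includes [1, Thm. 8], applied with one noise inequality per component. The obstruction does not concern the coefficient-dependent storage functions of [1, Rem. 10].

The proof of (c) shows that the order $1/\varepsilon$ in Theorem 10 cannot be improved for Definition 6. It also shows that strictness cannot be dropped from Theorem 9: at $\gamma=1$, the set $\Sigma$ is dissipative but has no certificate of any degree.

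## VII. Conclusions

Under Assumption 3, strict dissipativity of the systems consistent with noisy data has an exact SOS characterization whose indeterminates exclude the unknown coefficients. One hierarchy suffices for LMI noise bounds and a common storage function. Under (B1)–(B3), its worst-case degree is of order $1/\varepsilon$. A subdivision covers nonconvex noise sets and system-dependent storage functions, and its gain bounds converge to the best value the data permit. Unbounded operating sets and efficient subdivision rules remain open.
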